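# Federated Content Popularity Prediction from Short User Histories: Minimax Exponents for Gaussian Content Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately a fog access point can predict the popularity of new contents when users' histories may be too short to reveal their own preferences. Contents have $J$ standard Gaussian features. Each of $N=J^\nu$ users has a logistic preference vector of bounded norm, responds to $t=J^\theta$ contents known to the access point, and uploads at most $b=J^\beta\le\min\{t,J\}$ bits. For $\theta\ne1/2$ and large $J$, we show that the minimax mean-square error is $N^{-\gamma}$ within a factor $J^{3/2}$. Here $\gamma=1/2$ if $\theta<1/2$, and $\gamma=1/(2-\beta)$ if $\theta>1/2$. The same holds for the squared hit rate loss of a cache holding half of the library. Thus, when all responses are uploaded, the exponent stays at its one-response value up to $t=\sqrt J$, jumps to $2/3$, and then rises to $1$ at $t=J$. The lower bounds cover protocols with any number of rounds. The upper bounds use one round, but take exponential time at the access point.**

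***Index Terms*—F-RAN, popularity prediction, user preference learning, federated learning, minimax rate, phase transition.**

## I. Introduction

In a fog radio access network (F-RAN), a fog access point (F-AP) must often decide whether to cache a content before anyone has requested it. Jiang *et al.* [1], building on [2], approach this problem through user preferences. Each device fits a logistic model to its own history, the predicted request probabilities are summed within user groups, and a popularity model is trained on these scores by federated learning. Their analysis concerns the convergence of the training. It leaves open the accuracy that the users' histories and uplinks permit. This question is most pressing for short histories, from which no individual preference can be learned.

Earlier work addresses the two ends of the problem. With one response per user, popularity prediction is regression on a two-layer network with bounded outer weights. In high dimension, its squared error is of order $N^{-1/2}$ up to dimension factors [3], [4]. The fixed-dimensional random-coefficient model was treated in [5]. With long histories, individual estimates can be debiased. This was done for nonlinear panels in [6], and [7] obtains exponentially small bias for scalar average effects with fixed-dimensional individual parameters. The jackknife analysis in [8] allows growing dimension, but requires about $J^{3/2}$ samples per fit. Many short histories have been used to learn populations of coins [9] and finite mixtures of linear regressions [10]. To our knowledge, the optimal exponent for an arbitrary population with $1\ll t\le J$ was not known, with or without an uplink constraint.

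We determine this exponent for Gaussian features, apart from the critical case $\theta=1/2$. Our contributions are as follows.

1) We give a one-round policy with error exponent $1/(2-\beta)$ whenever $\theta>1/2$. In contrast, averaging individually fitted logistic models has a constant error when $t$ is below a small multiple of $J$.
2) We prove that no protocol using $J^\beta$ bits per user has a better exponent, whatever the number of rounds or the history length.
3) We prove that for $\theta<1/2$, even the complete histories give no better exponent than one response per user. The cause is an algebraic independence property of the logistic function. The resulting jump is absent for the probit link.
4) We obtain the corresponding exponents for the hit rate of a half-library cache.

Several tools are borrowed. Taylor debiasing with independent samples is discussed in [12], and the estimation of signal strength from about $\sqrt J$ samples in [11]. We use hypercontractivity for short messages as in [13], and Assouad's method for interactive protocols in the spirit of [14]. The independence proof adapts the use of Stokes jumps in differential Galois theory [15].

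Section II defines the model, Section III presents the policy, and Section IV states the bounds. Section V discusses their implications and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

The feature vector of a content is $\chi\sim\mathcal N(0,I_J)$. The preferences $w_1,\dots,w_N$ are drawn independently from an unknown distribution $\mu$ on $\{\|w\|\le B\}$, where $B>0$ is fixed. User $n$ is offered $t$ contents with independent features $\chi_{n,i}$. Independently for each, it makes a request ($y_{n,i}=1$) with probability $\sigma(w_n^T\chi_{n,i})$, where $\sigma(z)=1/(1+e^{-z})$. Otherwise $y_{n,i}=-1$. The popularity of a content is
$$p(\chi)=\int\sigma(w^T\chi)\,d\mu(w).$$
Since $\mathbb Ep(\chi)=1/2$, the normalization of popularity is a known constant.

The offered features are public and the responses are private. In a *protocol*, the public information determines which user speaks next. That user publishes one bit, computed from its responses and the public information. Each user publishes at most $b$ bits in total. Public and private randomness are allowed, and the number of rounds is unrestricted.

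Norms $\|\cdot\|_q$ and inner products of functions refer to the law of $\chi$. The mean-square error (MSE) of a prediction $\hat p$ is $\mathbb E\|\hat p-p\|_2^2$. A half-library cache is a set $\mathcal K$ of Gaussian measure $1/2$, and its hit rate is $\mathbb E[p1_{\mathcal K}]/\mathbb Ep$. Its *loss* is the gap to the best such cache. Let $\mathcal M$ and $\mathcal H$ be the minimax MSE and the minimax expected loss, taken over all protocols and all $\mu$.

Put $g(z)=\tanh(z/2)$, $f_w(\chi)=g(w^T\chi)$ and $f=2p-1=\int f_w\,d\mu$. As $f$ is odd, the loss of $\mathcal K$ equals
$$\tfrac12\|f\|_1-\mathbb E[f1_{\mathcal K}].\tag{1}$$
Caching the top half according to $\hat p$ loses at most $2\|\hat p-p\|_1$. Hence
$$\mathcal H^2\le4\mathcal M.\tag{2}$$

We consider the scaling
$$t=\lfloor J^\theta\rfloor,\quad b=\lfloor J^\beta\rfloor,\quad N=\lfloor J^\nu\rfloor,\qquad 0<\beta\le\min\{\theta,1\},\ \nu>0.$$
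If $\beta=\theta$, all responses can be uploaded. All claims are for sufficiently large $J$. Positive constants $c,C$ may depend on $B,\theta,\beta,\nu$ and other fixed parameters, but not on $J$ or $\mu$.

Let $Z\sim\mathcal N(0,1)$, let $\mathrm{He}_l$ be the monic Hermite polynomials, and set
$$A_l(R)=\mathbb Eg^{(l)}(\sqrt RZ),\qquad \alpha_l(r)=\frac{\mathbb E[g(rZ)\mathrm{He}_l(Z)]}{\sqrt{l!}}=\frac{r^lA_l(r^2)}{\sqrt{l!}}.$$
Then $\sum_l\alpha_l^2\le1$, and $\alpha_l=0$ for even $l$. For odd $l$ and $r>0$ we have $\alpha_l(r)\ne0$, because $g'$ has a positive Fourier transform. Write $\bar w=w/\|w\|$, with any unit vector if $w=0$. The Hermite expansion gives
$$\langle f_v,f_w\rangle=\sum_{l\ge1}\alpha_l(\|v\|)\,\alpha_l(\|w\|)\,(\bar v^T\bar w)^l.\tag{3}$$

## III. Proposed Popularity Prediction Policy

### A. Policy Description

With short histories, averaging individual fits cannot succeed, whichever local learner is used.

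*Proposition 1:* There is $c>0$, depending only on $B$, with the following property. Let $t\le cJ$, and let each $\hat w_n\in\mathbb R^J$ be computed from the history of user $n$. For any $N$ and any fixed weights $a_n\ge0$ summing to one, the predictor $\sum_na_n\sigma(\hat w_n^T\chi)$ has worst-case MSE at least $c$.

*Proof:* See Appendix A.

Our policy therefore estimates no individual preference. It estimates the correlations $\langle f_v,f\rangle$ for candidate preferences $v$, and fits a mixture to them.

Fix an integer $k\ge0$ and put $\Lambda=\nu+k+1$. Let $V$ be a $J^{-\Lambda}$-net of the preference ball with $\ln|V|\le CJ\ln J$. Subsections B and C assume $\theta>1/2$. There, $D\ge k+1$ is a fixed integer with
$$(D+1)\min\{\beta/2,\ \theta-1/2\}\ge\Lambda.\tag{4}$$

### B. Local Statistics

Consider a user with preference $w$, and put $R=\|w\|^2$. Define
$$m=\mathbb E[y\chi\mid w]=A_1(R)w,\qquad s=\|m\|^2=RA_1(R)^2\le1.$$
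For a block of responses, call the average of $y\chi$ its *block mean*. The user forms disjoint blocks as follows, for $i=0,\dots,D$.

- It uploads one block of $\lfloor b/(2D+2)\rfloor$ responses. The F-AP computes the block mean $\hat m_i$.
- It computes the inner product of the means of two further blocks, each of size $\lfloor t/(4D+4)\rfloor$. It clips this number to $[-1,2]$, rounds it to precision $J^{-\Lambda}$, and uploads the result $\hat s_i$.

This uses at most $t$ responses and $b/2+O(\ln J)\le b$ bits.

### C. Debiased Scores

Since $s=\alpha_1(\sqrt R)^2$, we have $ds/dR=A_1(R)\,\mathbb E[Z^2g'(\sqrt RZ)]>0$. Thus $R$ is a smooth function of $s$ on an interval $[0,s_B]$. Define
$$\psi_l(s)=\frac{A_l(R)}{A_1(R)^l\sqrt{l!}},\qquad G_v(x,s)=\sum_{l\ge1}\alpha_l(\|v\|)\psi_l(s)x^l$$
on the convex set $\Omega=\{(x,s):x^2\le s\le s_B\}$. By (3),
$$\langle f_v,f_w\rangle=G_v(\bar v^Tm,s).\tag{5}$$

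*Lemma 1:* For fixed integers $a,a',d\ge0$, all $l\ge\max\{a,1\}$ and all $s\in[0,s_B]$,
$$|\psi_l^{(a')}(s)|\,s^{(l-a)/2}\le Cl^{-d}.$$

*Proof:* See Appendix A.

It follows that each derivative of $G_v$ is bounded on $\Omega$, uniformly in $v$. By the extension theorem for Lipschitz domains [16, Ch. VI], we extend $G_v$ to $\mathbb R^2$ with uniformly bounded derivatives up to order $D+1$. With $X_i=(\bar v^T\hat m_i,\hat s_i)$, put
$$T(v)=\sum_{j=0}^D\frac1{j!}\nabla^jG_v(X_0)[X_1-X_0,\dots,X_j-X_0].\tag{6}$$
The user's *score* $E(v)$ is $T(v)$ clipped to $[-2,2]$.

We also use the *single-response score* $E(v)=y_1f_v(\chi_1)$. It needs one bit and is available for every $\theta$.

### D. Aggregation

Let $\bar E(v)$ be the average score of the $N$ users. For a probability vector $\pi$ on $V$, write $f_\pi=\sum_v\pi(v)f_v$. The F-AP computes
$$\hat\pi\in\arg\min_\pi\Big\{\|f_\pi\|_2^2-2\sum_v\pi(v)\bar E(v)\Big\}\tag{7}$$
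and predicts $\hat p=(1+f_{\hat\pi})/2$.

### E. Computational Complexity

Each device performs $O(tJ)$ arithmetic operations and speaks once. Problem (7) is convex, but has $\exp(O(J\ln J))$ variables. The policy establishes what is statistically achievable, and we do not claim an efficient implementation at the F-AP.

## IV. Performance Analysis

*Theorem 1 (Achievability):*

(i) For every $\theta$, single-response scores give $\mathcal M\le C\sqrt{J\ln J/N}$.

(ii) If $\theta>1/2$, then for every fixed integer $k\ge0$ and every $\delta>0$, debiased scores give
$$\mathcal M\le C\left[\frac{(J/b)^k}{N}+\sqrt{\frac{J\ln J}{Nb^{k+1}}}+\frac{J^{1+\delta}(J/b)^{k/2}}{N}\right].\tag{8}$$

*Proof:* See Appendix B.

The proof splits the noise in the scores by its order in the errors $\hat m_i-m$. Orders up to $k$ are controlled in a Hilbert norm, and each costs a factor $J/b$. Higher orders are controlled uniformly over $V$, and each gains a factor $b^{-1/2}$.

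The converse for short histories rests on the following fact.

*Lemma 2:* The functions $\alpha_1,\alpha_3,\alpha_5,\dots$ on $(0,B]$ are algebraically independent over $\mathbb C$.

*Proof:* See Appendix C.

*Theorem 2 (Converse):* Fix an odd integer $k\ge1$.

(i) For every $\theta$, and even if all preferences have norm $B$,
$$\mathcal H^2\ge c\min\left\{\frac{(J/b)^k}{N},\ \frac{J^{-k}}{\ln J}\right\}.$$

(ii) If $\theta<1/2$, then even when all responses are uploaded,
$$\mathcal H^2\ge c\min\left\{\frac{J^k}{Nt},\ \frac{J^{-k}}{\ln J}\right\}.$$

*Proof:* See Appendix D.

Combining the two theorems gives the main result.

*Theorem 3 (Minimax exponent):* In the model of Section II, let $\theta\ne1/2$ and
$$\gamma=\begin{cases}1/2,&\theta<1/2,\\[2pt] 1/(2-\beta),&\theta>1/2.\end{cases}$$
For all sufficiently large $J$, both $\mathcal M$ and $\mathcal H^2$ lie in the interval
$$\big[\,J^{-3/2}N^{-\gamma},\ J^{3/2}N^{-\gamma}\,\big].$$

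*Proof:* By (2), it suffices to bound $\mathcal M$ from above and $\mathcal H^2$ from below, with room to absorb constants.

Let $\theta<1/2$. Theorem 1(i) gives the upper bound. In Theorem 2(ii), choose $k$ odd with $|k-(\nu+\theta)/2|\le1$. This gives $\mathcal H^2\ge cJ^{-5/4}N^{-1/2}/\ln J$.

Let $\theta>1/2$, and note that $(1-\beta)\gamma-1=-\gamma$ and $1+\beta\gamma=2\gamma$. Taking $k=\lfloor\gamma\nu\rfloor$ and $\delta=1/4$ in (8) gives $\mathcal M\le CJ^{5/4}N^{-\gamma}$. In Theorem 2(i), choose $k$ odd with $|k-\gamma\nu|\le1$. This gives $\mathcal H^2\ge cN^{-\gamma}/(J\ln J)$. ∎

## V. Implications

*The value of history and of bits.* Up to powers of $J$, reaching MSE $\epsilon$ takes $\epsilon^{-2}$ users when $\theta<1/2$, and $\epsilon^{-(2-\beta)}$ users when $\theta>1/2$. Beyond the threshold, only the uplink budget affects the exponent. Additional rounds never improve it.

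*The size of the jump.* The factor $J^{3/2}$ does not depend on $\nu$, so Theorem 3 identifies $\gamma$ exactly as $\nu$ grows. Theorems 1 and 2 exhibit the jump already at moderate $\nu$. Take $\nu=11/2$ and $\beta=\theta\le1$. For every $\theta<1/2$, Theorem 2(ii) with $k=3$ gives $\mathcal M\ge cJ^{-3}/\ln J$. For every $\theta>1/2$, (8) with $k=4$ gives $\mathcal M\le J^{-7/2+o(1)}$.

*The cause of the jump.* About $\sqrt J$ responses are needed to estimate the norm of a preference, which is far fewer than are needed for its direction. Suppose that all users are known to have norm $B$. We may then set $\hat s_i=s_B$ and drop $\theta-1/2$ from (4). The bound (8) holds for every $\theta$, and Theorem 2(i) still applies. The exponent is $1/(2-\beta)$ throughout.

*Dependence on the link.* For the probit link, $g=2\Phi-1$ and $A_l(R)=g^{(l)}(0)(1+R)^{-l/2}$. Each $\psi_l$ is then constant, so $G_v$ can be taken independent of $s$, and the norm need not be estimated. The proofs of (8) and Theorem 2(i) again give the exponent $1/(2-\beta)$ for every $\theta$. The logistic and probit models therefore have different minimax exponents below the threshold.

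## VI. Conclusions

For Gaussian features and bounded logistic preferences, we have determined the exponent with which the optimal popularity error and hit rate loss decay in the number of users. Histories help well before individual preferences can be learned, but they improve the exponent only beyond $\sqrt J$ responses. The critical case $\theta=1/2$, the exact power of $J$ in Theorem 3, other feature distributions, and efficient aggregation remain open.

## Appendix A. Proofs of Proposition 1 and Lemma 1

*Proposition 1.* Let all users have preference $Bu$, with $u$ uniform on the unit sphere. Given the features and the randomness, the direction $\hat u_n$ of $\hat w_n$ takes at most $2^t$ values. A sub-Gaussian maximal bound gives $\mathbb E(\hat u_n^Tu)^2\le Ct/J$.

Put $\hat f=\sum_na_nf_{\hat w_n}$. The inner product of $\hat f-f$ with the unit-norm function $\mathrm{He}_3(u^T\chi)/\sqrt6$ equals
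$$\sum_na_n\alpha_3(\|\hat w_n\|)(\hat u_n^Tu)^3-\alpha_3(B).$$
Therefore $\mathbb E\|\hat f-f\|_2\ge|\alpha_3(B)|-Ct/J$, and $\alpha_3(B)\neq0$. ∎

*Lemma 1.* The heat equation gives $A_l'=A_{l+2}/2$, and $A_1$ is bounded away from zero on $[0,B^2]$. Differentiating $\psi_l$ and using $s=RA_1^2$, we obtain
$$|\psi_l^{(a')}(s)|s^{(l-a)/2}\le Cl^{a'}\max_{i\le a'}\frac{R^{(l-a)/2}|A_{l+2i}(R)|}{\sqrt{l!}}.$$
Fix $j=2(d+a')$, and suppose $n=l-a-j\ge0$. All derivatives of $g$ are bounded, so Gaussian integration by parts gives
$$R^{n/2}|A_{l+2i}(R)|=\big|\mathbb E[g^{(a+j+2i)}(\sqrt RZ)\mathrm{He}_n(Z)]\big|\le C\sqrt{n!}.$$
The maximum is thus at most $CB^j\sqrt{n!/l!}\le Cl^{-j/2}$. The finitely many remaining values of $l$ are covered by smoothness. ∎

## Appendix B. Proof of Theorem 1

**Step 1: Aggregation.** In the Hilbert space $\bigoplus_{l\ge1}(\mathbb R^J)^{\otimes l}$, define
$$F_w=\big(\alpha_l(\|w\|)\bar w^{\otimes l}\big)_l=\big(\psi_l(s)m^{\otimes l}\big)_l.$$
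By (3), $\langle F_v,F_w\rangle=\langle f_v,f_w\rangle$.

Suppose that the scores decompose as
$$E_n(v)=\langle F_v,Y_n\rangle+\Delta_n(v),\tag{9}$$
where $Y_n$ does not depend on $v$, and the pairs $(Y_n,\Delta_n)$ are independent and identically distributed. Put
$$\bar Y=\frac1N\sum_n(Y_n-\mathbb EY_n),\qquad \bar\Delta(v)=\bar E(v)-\langle f_v,f\rangle-\langle F_v,\bar Y\rangle.$$

Since $\|f_v-f_w\|_2\le\|v-w\|$, some $\pi^*$ on $V$ satisfies $\|f_{\pi^*}-f\|_2\le J^{-\Lambda}$. Comparing $\hat\pi$ with $\pi^*$ in (7) gives
$$\|f_{\hat\pi}-f\|_2^2\le J^{-2\Lambda}+2\|\bar Y\|\,\|f_{\hat\pi}-f_{\pi^*}\|_2+4\max_v|\bar\Delta(v)|.$$
Consequently,
$$\mathbb E\|f_{\hat\pi}-f\|_2^2\le C\Big(J^{-2\Lambda}+\frac{\mathbb E\|Y_1\|^2}N+\mathbb E\max_v|\bar\Delta(v)|\Big).\tag{10}$$

The quantity $\bar\Delta(v)$ is the bias of the score plus the centered average of the $\Delta_n(v)$. The maximal inequality for independent random vectors [17, Lemma 8] states that
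$$\mathbb E\max_v\Big|\sum_n(\Delta_n(v)-\mathbb E\Delta_n(v))\Big|\le C\sqrt{N\ln|V|\max_v\mathbb E\Delta_1(v)^2}+C\ln|V|\sqrt{\mathbb E\max_{n,v}\Delta_n(v)^2}.\tag{11}$$

Single-response scores are unbiased for $\langle f_v,f\rangle$ and bounded by one. Taking $Y_n=0$ proves (i), which is trivial if $N<J\ln J$.

**Step 2: Local errors.** Now let $\theta>1/2$, and condition on a user's preference. For a block mean of size $h$, let $\xi$ be its deviation from $m$. For a unit vector $\bar v$, the variable $y\,\bar v^T\chi$ is sub-Gaussian. So for each fixed $q$, the $L^q$ norms of $\bar v^T\xi$ and $\|\xi\|$ are at most $Ch^{-1/2}$ and $C\sqrt{J/h}$, respectively.

The inner product of two independent block means differs from $s$ by $m^T\xi+m^T\xi'+\xi^T\xi'$. Conditioning on $\xi'$ in the last term bounds the $L^q$ norm of this difference by $C(h^{-1/2}+\sqrt J/h)$.

Put $X^*=(\bar v^Tm,s)$ and $e=\max_i\|X_i-X^*\|$. By (4),
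$$\mathbb Ee^{2(D+1)}\le CJ^{-2\Lambda},\qquad\|\mathbb EX_i-X^*\|\le CJ^{-\Lambda}.\tag{12}$$
For the second bound, note that only rounding and clipping cause bias. Clipping acts only when the unclipped error exceeds one, and it then changes the value by at most the $(D+1)$th power of that error.

**Step 3: Bias.** The $X_i$ are independent and identically distributed. Given $X_0$, the mean of (6) is therefore the degree-$D$ Taylor polynomial of $G_v$ at $X_0$, evaluated at $\mathbb EX_1$. By (5) and (12),
$$|\mathbb ET(v)-\langle f_v,f_w\rangle|\le CJ^{-\Lambda}.$$

Next expand each $\nabla^jG_v(X_0)$ in (6) about $X^*$, to order $D-j$. With $\xi_i=\hat m_i-m$, this gives
$$T(v)=\sum_{a+a'\le D}\partial_x^a\partial_s^{a'}G_v(X^*)\,Q_{a,a'}+O(e^{D+1}).\tag{13}$$
Here $Q_{0,0}=1$. Each $Q_{a,a'}$ is a polynomial whose coefficients depend only on $D$. It is homogeneous of degree $a$ in the variables $\bar v^T\xi_i$, and of degree $a'$ in the variables $\hat s_i-s$.

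In particular, $|T(v)-G_v(X^*)|\le C(e+e^{D+1})$. Since $|G_v(X^*)|\le1$, clipping $T(v)$ acts only if $e\ge c$, and it changes $T(v)$ by at most $Ce^{D+1}$. Thus (13) also holds for $E(v)$, and the bias of $E(v)$ is at most $CJ^{-\Lambda}$.

**Step 4: Splitting the noise.** For any vectors $\xi_{i_1},\dots,\xi_{i_a}$,
$$\partial_x^a\partial_s^{a'}G_v(X^*)\prod_{j=1}^a\bar v^T\xi_{i_j}=\langle F_v,U\rangle,$$
where $U$ has components
$$U_l=\frac{l!}{(l-a)!}\,\psi_l^{(a')}(s)\,m^{\otimes(l-a)}\otimes\xi_{i_1}\otimes\dots\otimes\xi_{i_a}\quad(l\ge a),$$
and $U_l=0$ for $l<a$. The vector $U$ does not depend on $v$. Lemma 1 gives $\|U\|\le C\prod_j\|\xi_{i_j}\|$.

Collect the terms of (13) with $a\le k$ into $\langle F_v,Y_n\rangle$, and let $\Delta_n(v)$ be the rest of the score. This is a decomposition of the form (9). Since $|\hat s_i-s|\le C$ and $b\le J$, Step 2 gives, for every fixed $q$,
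$$(\mathbb E\|Y_n\|^q)^{1/q}\le C(J/b)^{k/2},\qquad\mathbb E\Delta_n(v)^2\le Cb^{-(k+1)}.$$
These bounds are uniform in the preference, so they also hold unconditionally.

Moreover, $|\Delta_n(v)|\le2+\|Y_n\|$. Hence, for $q\ge2$,
$$\Big(\mathbb E\max_{n,v}\Delta_n(v)^2\Big)^{1/2}\le CN^{1/q}(J/b)^{k/2}.$$
Choose $q>\nu/\delta$. Substituting into (10) and (11), and using $J^{-\Lambda}\le1/N$, proves (8). ∎

## Appendix C. Proof of Lemma 2

Put $\lambda=1/r$ and
$$W_j(\lambda)=\lambda\int_{\mathbb R}z^{2j}g'(z)e^{-\lambda^2z^2/2}\,dz.$$
We have
$$\sqrt{(2j+1)!}\,\alpha_{2j+1}(r)=r\,\mathbb E[g'(rZ)\mathrm{He}_{2j}(Z)],\qquad \mathbb E[g'(rZ)Z^{2j}]=\frac{\lambda^{2j}W_j(\lambda)}{\sqrt{2\pi}}.$$
So $\alpha_1,\dots,\alpha_{2n+1}$ are obtained from $W=(W_0,\dots,W_n)$ by an invertible triangular map over $\mathbb C(\lambda)$. As $W$ is analytic, it suffices to prove that the ideal
$$\mathcal I=\{P\in\mathbb C[\lambda,x_0,\dots,x_n]:P(\lambda,W(\lambda))=0\text{ for all }\lambda>0\}$$
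is zero.

**Step 1: Continuation.** The function $g'$ has poles only on the imaginary axis. It decays exponentially along every other line through the origin. For $|\arg\lambda|\le\pi/2$, rotate the line of integration to $e^{-3i\arg\lambda/4}\mathbb R$, on which $\mathrm{Re}(\lambda^2z^2)\ge0$. This continues $W_j$ holomorphically to the right half-plane. The continuation is continuous up to the boundary and satisfies $|W_j(\lambda)|\le C|\lambda|$.

From now on let $\lambda=-iy$ with $y>0$, and put $\kappa=e^{-\pi^2y^2/2}$. We use the following principle.

(∗) If $P(\lambda,W(\lambda))=O(y^d\kappa)$ as $y\to\infty$ for some $d$, then $P\in\mathcal I$.

To see this, divide by a power of $1+\lambda$ to obtain a bounded holomorphic function $F$ on the half-plane. If such a function is not identically zero, then $\int\ln|F(iy)|\,(1+y^2)^{-1}dy>-\infty$ [19, Ch. II]. The assumed decay excludes this.

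**Step 2: The jump.** Put $\Theta=W(-\lambda)-W(\lambda)$. Its $j$th entry is $iy$ times the sum of the integrals of $z^{2j}g'(z)e^{y^2z^2/2}$ over the two lines $e^{\pm3\pi i/8}\mathbb R$.

These lines bound two sectors around the imaginary axis, in which the exponential decays. The integrand is even. Its poles in the upper sector are $z_h=i\pi h$ for odd $h\ge1$, and $g'$ has principal part $-2/(z-z_h)^2$ there. The residue theorem gives
$$\Theta_j=8\pi i\lambda\sum_{h\text{ odd}}\big(2jz_h^{2j-1}-\lambda^2z_h^{2j+1}\big)\kappa^{h^2}.\tag{14}$$

**Step 3: Translation invariance.** Let $P\in\mathcal I$. Evaluating its relation at $-\lambda$ gives
$$P(-\lambda,W(\lambda)+\Theta)=0.$$
By (∗) and (14), the polynomial $P(-\lambda,x)$ also lies in $\mathcal I$. Applying the same identity to that polynomial gives $P(\lambda,W(\lambda)+\Theta)=0$.

Regard $\kappa$ as a formal variable in (14), and expand
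$$P(\lambda,x+\Theta)=\sum_{j\ge0}P_j(\lambda,x)\kappa^j,$$
where the $P_j$ are polynomials. On substituting $x=W(\lambda)$ and the actual value of $\kappa$, truncation after the $j$th term has error $O(y^{d_j}\kappa^{j+1})$ for some $d_j$. Induction using (∗) shows that every $P_j$ lies in $\mathcal I$.

Thus the substitution $x\mapsto x+\Theta$ preserves $\mathcal I[[\kappa]]$, the set of formal series with coefficients in $\mathcal I$. Iterating, $P(\lambda,x+\ell\Theta)\in\mathcal I[[\kappa]]$ for every integer $\ell\ge0$. This expression is a polynomial in $\ell$. By interpolation, its linear coefficient $\sum_j\Theta_j\,\partial_{x_j}P$ also lies in $\mathcal I[[\kappa]]$.

**Step 4: Conclusion.** Extract the coefficient of $\kappa^{h^2}$. For each real $\lambda>0$, the polynomial
$$z\mapsto\sum_{j=0}^n\big(2jz^{2j-1}-\lambda^2z^{2j+1}\big)\,\partial_{x_j}P(\lambda,W(\lambda))$$
vanishes at every $z_h$, so it is zero. Reading its coefficients from the highest degree down gives $\partial_{x_j}P\in\mathcal I$ for every $j$.

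A nonzero member of $\mathcal I$ of least degree in $x$ would therefore not depend on $x$. It would be a nonzero polynomial in $\lambda$ that vanishes for all $\lambda>0$, which is impossible. ∎

## Appendix D. Proof of Theorem 2

Fix a distribution $\pi_0$ on $[0,B]$ and a function $\zeta:[0,B]\to[-1,1]$, both independent of $J$, such that
$$\int\zeta\alpha_k\,d\pi_0\ne0.\tag{15}$$
Let $\mu_0$ be the law of $w=ru/\sqrt J$, where $r\sim\pi_0$ and $u$ is independently uniform on $\{\pm1\}^J$. Throughout, $S$ ranges over the $K=\binom Jk$ subsets of size $k$, and $u_S=\prod_{j\in S}u_j$.

The *view* $O_n$ of user $n$ consists of its published bits together with the following side information: all offered features, the public randomness, and the private data and randomness of all other users. The view determines the transcript. The side information is independent of the pair $(r,u)$ of user $n$.

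*Lemma 3:* Let $1\le\Gamma\le CJ^k$. Suppose that in every protocol, whenever user $n$ has law $\mu_0$ and the other users have arbitrary independent laws,
$$\sum_S\mathbb E\big(\mathbb E[\zeta(r)u_S\mid O_n]\big)^2\le\Gamma.\tag{16}$$
Then $\mathcal H^2\ge c\min\{J^k/(N\Gamma),\ J^{-k}/\ln J\}$.

*Proof:* **The populations.** For a small constant $c_0$ chosen below, put
$$\eta^2=c_0\min\Big\{\frac K{N\Gamma},\frac1{K\ln J}\Big\},\qquad h_\varepsilon(u)=\eta\sum_S\varepsilon_Su_S,$$
where the $\varepsilon_S$ are independent uniform signs. Let $e_\varepsilon=h_\varepsilon1\{|h_\varepsilon|>1/2\}$.

Define $\mu_\varepsilon$ by giving $(r,u)$ the density $1+\zeta(r)(h_\varepsilon-e_\varepsilon)$ relative to its law under $\mu_0$. This density lies in $[1/2,3/2]$, and it integrates to one because $k$ is odd. Hoeffding's inequality and the Cauchy–Schwarz inequality give $\mathbb E_{\varepsilon,u}e_\varepsilon^2\le CJ^{-1/(16c_0)}$. For small $c_0$, this is both $o(1/N)$ and $o(\eta^2)$.

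**Information.** Let $P_\varepsilon$ be the law of the public information at the end of the protocol. Let $\varepsilon^S$ be $\varepsilon$ with its $S$th sign flipped.

Given the features and the public randomness, the probability of a transcript is a product of one factor per user. Each factor depends only on that user's preference law. Hence
$$\mathrm{KL}(P_\varepsilon\|P_{\varepsilon^S})=\sum_n\mathrm{KL}(P_\varepsilon\|P_\varepsilon^{n,S}),$$
where $P_\varepsilon^{n,S}$ changes only the law of user $n$, to $\mu_{\varepsilon^S}$.

Apply data processing to $O_n$. Take as reference the experiment in which user $n$ has law $\mu_0$ and the others have law $\mu_\varepsilon$. This reference does not depend on $S$. Both laws of $O_n$ have density at least $1/2$ relative to it. Bounding KL by the chi-square divergence therefore gives
$$\mathrm{KL}(P_\varepsilon\|P^{n,S}_\varepsilon)\le24\eta^2\,\mathbb E\big(\mathbb E[\zeta u_S\mid O_n]\big)^2+6\,\mathbb E_u\big(e_\varepsilon^2+e_{\varepsilon^S}^2\big).$$
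By (16), the average of $\mathrm{KL}(P_\varepsilon\|P_{\varepsilon^S})$ over $\varepsilon$ and $S$ is at most $24c_0+o(1)$.

Let $\hat\varepsilon_S$ be the posterior mean of $\varepsilon_S$. Then $\mathbb E|\hat\varepsilon_S|$ is the total variation distance between the laws of the public information given $\varepsilon_S=1$ and given $\varepsilon_S=-1$. Convexity and Pinsker's inequality yield
$$\frac1K\sum_S\mathbb E\hat\varepsilon_S^2\le C\sqrt{c_0}.\tag{17}$$

**Hit rate.** Define $\phi_S(\chi)=\mathbb E_{\mu_0}[\zeta(r)u_Sf_w(\chi)]$. Under $\mu_\varepsilon$, the function $f$ equals $\eta\sum_S\varepsilon_S\phi_S$, up to a uniform error whose mean over $\varepsilon$ is $o(\eta)$.

The function $\phi_S$ is odd in $\chi_j$ for $j\in S$ and even in the other coordinates. So the $\phi_S$ are orthogonal. Averaging over $(u_j)_{j\in S}$ takes a $k$-fold central difference of $g$, which gives
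$$|\phi_S(\chi)|\le CJ^{-k/2}\prod_{j\in S}|\chi_j|.\tag{18}$$
Gaussian integration by parts gives
$$\mathbb E\Big[\phi_S\prod_{j\in S}\chi_j\Big]=J^{-k/2}\sqrt{k!}\int\zeta\alpha_k\,d\pi_0.$$
By (15) and (18), $\|\phi_S\|_2\ge cJ^{-k/2}$ and $\|\phi_S\|_4\le CJ^{-k/2}$. Hölder's inequality then gives $\|\phi_S\|_1\ge cJ^{-k/2}$. By Khintchine's inequality,
$$\mathbb E_\varepsilon\Big\|\sum_S\varepsilon_S\phi_S\Big\|_1\ge\frac1{\sqrt{2K}}\sum_S\|\phi_S\|_1\ge c_1,$$
where $c_1>0$ does not depend on $c_0$.

On the other hand, for any cache $\mathcal K$ chosen by the protocol, orthogonality, (17) and (18) give
$$\mathbb E\Big[1_{\mathcal K}\sum_S\varepsilon_S\phi_S\Big]\le\mathbb E\Big\|\sum_S\hat\varepsilon_S\phi_S\Big\|_2\le Cc_0^{1/4}.$$
By (1), the expected loss is at least $\eta\,(c_1/2-Cc_0^{1/4}-o(1))$. Taking $c_0$ small proves the lemma. ∎

**Proof of Theorem 2(i).** Take $\pi_0$ to be the point mass at $B$, and $\zeta=1$. Condition on the side information. The bits of user $n$ then form a prefix-free string of length at most $b$, so they take at most $2^b$ values.

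If a value $z$ has probability $q_z$, the posterior density $d_z$ of $u$ is at most $1/q_z$. Hypercontractivity on the cube [18, Ch. 9] gives, for $0<\delta\le1$,
$$\delta^k\sum_S\big(\mathbb E[d_z(u)u_S]\big)^2\le\big(\mathbb Ed_z^{1+\delta}\big)^{2/(1+\delta)}\le q_z^{-2\delta}.$$
Choose $\delta=1/(2b)$. Since $\sum_zq_z^{1-1/b}\le2$, condition (16) holds with $\Gamma=2(2b)^k$. Lemma 3 gives the claim.

**Proof of Theorem 2(ii).** Fix an integer $L$ with $L(1/2-\theta)\ge k$. By Lemma 2, $\alpha_k$ is not in the span of the finitely many products
$$\alpha_{l_1}\cdots\alpha_{l_j},\qquad j\ge2,\quad l_1+\dots+l_j<L.\tag{19}$$
Hence some finitely supported signed measure on $(0,B]$ annihilates all these products but not $\alpha_k$. Normalize its total variation to $1/2$. Let $\pi_0$ be its absolute value plus mass $1/2$ at zero. Let $\zeta$ be its sign, with $\zeta(0)=0$. Then (15) holds.

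The view is a randomized function of the user's history, so it suffices to prove (16) for the full history. Let $Q$ be the law of a history with independent uniform responses. The likelihood ratio under preference $w$ is
$$\mathcal L_w=\prod_{i=1}^t\big(1+y_if_w(\chi_i)\big).$$
The mass at zero ensures that $\mathbb E_{\mu_0}\mathcal L_w\ge1/2$. Also, $\mathbb E_Q[\mathcal L_w\mathcal L_{w'}]=(1+\langle f_w,f_{w'}\rangle)^t$. With primes denoting an independent copy, the $S$th term of (16) is therefore at most
$$2\sum_{j=0}^t\binom tj\,\mathbb E\big[\zeta(r)\zeta(r')\,u_Su'_S\,\langle f_w,f_{w'}\rangle^j\big].\tag{20}$$

The term $j=0$ vanishes. The term $j=1$ equals $2t\|\phi_S\|_2^2$, which is at most $CtJ^{-k}$ by (18).

For $j\ge2$, put $\rho=u^Tu'/J$. By (3),
$$\mathbb E_{r,r'}\big[\zeta(r)\zeta(r')\langle f_w,f_{w'}\rangle^j\big]=\sum_{l_1,\dots,l_j\ge1}\Big(\int\zeta\,\alpha_{l_1}\cdots\alpha_{l_j}\,d\pi_0\Big)^2\rho^{\,l_1+\dots+l_j}.$$
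The coefficients sum to at most one, and those indexed by (19) vanish. The absolute value of this expression is thus at most $|\rho|^{\max\{j,L\}}$.

The variable $\sqrt J\rho$ is sub-Gaussian and $t\le\sqrt J$. So the terms with $j\ge2$ contribute at most
$$2\,\mathbb E\big[(t|\rho|)^L\big(e+e^{t|\rho|}\big)\big]\le C\big(t/\sqrt J\big)^L\le CJ^{-k}.$$
Summing (20) over $S$ gives (16) with $\Gamma=Ct$. Lemma 3 gives the claim. ∎
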